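# Unending Auctions without Price Announcements: A Tight Worst-Case Welfare Loss of $\tilde\Theta(\delta^{3/4})$ for Standing Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** One item is sold every round, forever, by a first-price auction whose price is not announced. Bidders arrive at Poisson rate $\lambda>1$, and each loser is removed with probability $\delta$. Ban (2025) showed that for $\delta=0$ this auction emulates a posted price $p^*$. For $\delta>0$ he proposed an equilibrium in which each bidder repeats a bid that is strictly increasing in her value. We show that no equilibrium has this form, and we analyze the equilibria that do exist.

Suppose values lie in $[0,1]$, with density bounded away from zero, and bids are *standing*: they may be raised but not lowered. Then a stationary equilibrium exists. In every stationary equilibrium, the expected distance of the price from $p^*$ is $\tilde O(\sqrt\delta)$, and the welfare loss per round is $\tilde O(\delta^{3/4})$.

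The exponent $3/4$ is optimal. For one fixed distribution, whose density is unbounded just above $p^*$, every stationary equilibrium loses $\tilde\Omega(\delta^{3/4})$, although serving the highest value first loses only $O(\delta\log(1/\delta))$. If the density is also bounded above, the upper bounds hold even when bids may be lowered.

## 1 Introduction

Many markets auction identical items at regular intervals, with no last round. Buyers arrive, bid until they win or give up, and are replaced by others. The classical theory (Milgrom and Weber, 2000) fixes both the buyers and the items. There, the highest remaining value wins every round, so the auction is efficient.

Ban (2025) introduced an unending version of this model. On average $\lambda>1$ bidders arrive per round, one item is sold, and each loser is removed with probability $\delta$, called the *uncertainty*. Without uncertainty, the auction acts as a posted price $p^*$, the value exceeded by one arrival per round on average. With uncertainty, and no price announcements, Ban derives a bidding function that each bidder repeats until she leaves.

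That derivation treats a bidder's strongest rival as an independent draw in each round. But rivals persist, so a loss is evidence that the pool is crowded. We show that this rules out repeated bids. Bids must then depend on age as well as value, and the highest value need not win. Ban regards populations differentiated by age as probably intractable. This leaves the central question open: when bidders learn from losing, does a posted price still emerge, and what does it cost to discover it?

We answer this without computing any equilibrium. Throughout, values lie in $[0,1]$ with density bounded away from zero, and equilibria are stationary. Our main model has *standing bids*, which can be raised but not lowered, as with fee replacement in Bitcoin. Ban's model has *free bids*, which can move both ways. A tilde hides powers of $\log(1/\delta)$.

With standing bids, our results are these.

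- An equilibrium exists (Theorem 1).
- In every equilibrium, utilities are within $\tilde O(\sqrt\delta)$ of their posted-price values, and so is the price, in mean absolute deviation. The welfare loss is $\tilde O(\delta^{3/4})$ (Theorem 2).
- For a fixed distribution with many values just above $p^*$, every equilibrium loses $\tilde\Omega(\delta^{3/4})$. Even the highest-value bidders lose $\tilde\Omega(\delta^{-1/4})$ rounds on average (Theorem 3 and Corollary 1).

With free bids, the upper bounds hold when the density is also bounded above (Theorem 4).

A planner loses only $O(\delta\log(1/\delta))$. So, in the worst case over distributions, even the best standing-bid equilibrium wastes about $\delta^{-1/4}$ times as much as is necessary.

## 2 Literature Review

The model and the posted-price benchmark are due to Ban (2025), whose appendix notes that winners' values are autocorrelated. Said (2011, 2012) studies sequential auctions with arriving buyers. With persistent values, he shows that sealed second-price rounds can be inefficient, and obtains efficiency from ascending auctions. Che and Choi (2025) design optimal steady-state mechanisms. We keep the first-price format and bound all of its equilibria.

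Satterthwaite and Shneyerov (2008) prove convergence to the competitive price in matching markets with first-price auctions and exogenous exit. Shneyerov and Wong (2010) obtain a linear rate for a class of bargaining protocols. These markets have a continuum of traders, and rivals are drawn afresh each round. In Lauermann, Merzyn and Virág (2018), losers learn about a fixed state of aggregate demand. Here the hidden state is a finite pool that changes with the bidders' own play.

Bounding welfare by adding deviation payoffs to revenue is the standard price-of-anarchy method (Roughgarden, Syrgkanis and Tardos, 2017). It gives constant factors for finite sequential auctions (Syrgkanis and Tardos, 2012). For the asymptotic efficiency of one-shot pay-your-bid auctions, see Swinkels (1999) and Hartline, Shah and vonAllmen (2026).

Priority that grows with waiting time goes back to Kleinrock (1964). Haviv and Ravner (2016) let customers buy its rate of growth. In the Bitcoin model of Huberman, Leshno and Moallemi (2021), each user chooses a single fee.

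Section 3 gives the model, and Section 4 treats the form and existence of equilibria. Section 5 contains the convergence rates, and Section 6 discusses them. Proofs are in the Appendix.

## 3 Model

Rounds are indexed by $t\in\mathbb Z$. In each round, a Poisson number of unit-demand bidders, with mean $\lambda>1$, joins the pool. The highest bidder wins, pays her bid and leaves. Each remaining bidder is then removed independently with probability $\delta\in(0,1)$. Write $\beta=1-\delta$. Ties are broken by an unobserved uniform *tag* in $[0,1]$, drawn once per bidder.

Values are independent, with c.d.f. $F$ and density $f$ on $[0,1]$. Put $d\nu=\lambda f\,dv$. We always assume
$$\lambda f\ge\kappa>0.$$
The *posted price* $p^*$ is defined by $\nu((p^*,1])=1$.

A bidder observes only her value and her own losses. Her strategy is thus a *plan* $b=(b_0,b_1,\dots)$, where $b_j\in[0,1]$ is her bid after $j$ losses. With **standing bids**, plans must be nondecreasing. With **free bids**, all plans are allowed. A *profile* is a distribution $\sigma$ on pairs $(v,b)$ with first marginal $F$.

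Draw in advance each bidder's *lifetime*, the interval of rounds she would stay if she never won. A round is *vacant* if no lifetime covers it. This has probability $e^{-\lambda/\delta}$, so by ergodicity vacant rounds recur in both time directions. Running the auction between them defines a stationary ergodic process. Let $P_t$ be the price and $V_t$ the winner's value, both $0$ if the pool is empty. Put
$$M_k=\min(P_1,\dots,P_k).$$

Insert an extra bidder with plan $b$ at round $0$. She affects nobody until she wins. Let $\tau<\infty$ be the round in which she would win if never removed. Her success probability and utility are
$$q(b)=\mathbb E\beta^\tau,\qquad u(v,b)=\mathbb E[\beta^\tau(v-b_\tau)].$$
The expected number of rounds she loses is $(1-q(b))/\delta$. Let $U(v)=\sup_b u(v,b)$, over allowed plans.

**Definition 1.** A profile $\sigma$ is a (stationary) *equilibrium* if $u(v,b)=U(v)$ for $\sigma$-almost all $(v,b)$.

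The function $U$ is convex, nondecreasing and $1$-Lipschitz, with $U(0)=0$. For almost every $v$, all optimal plans have the same success probability $q(v)=U'(v)$, which is nondecreasing in $v$.

We measure the distance from the posted-price mechanism by
$$\alpha=\sup_v|U(v)-(v-p^*)_+|,\qquad L=\int_{p^*}^1v\,d\nu-\mathbb EV_0 .$$
We call $L$ the *welfare loss*. If $\pi$ is the probability of an empty pool, then $\int q\,d\nu=1-\pi$, and so
$$L=\int_{p^*}^1(v-p^*)(1-q)\,d\nu+\int_0^{p^*}(p^*-v)\,q\,d\nu+p^*\pi. \tag{1}$$

Write $\ell=\ln(1/\delta)$ and $\varepsilon=\delta^6$. The notation $x\lesssim y$ means $x\le Cy$ for all sufficiently small $\delta$. Constants depend only on $\lambda$ and $F$, never on the equilibrium.

The bidders, marked with their arrival rounds, values, plans, lifetimes and tags, form a Poisson process $\Pi$ with some intensity $\mu$. We use two facts about it (Last and Penrose, 2017).

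- *Mecke's formula.* For $g\ge0$, $\ \mathbb E\sum_{x\in\Pi}g(x,\Pi\setminus\{x\})=\int\mathbb E\,g(x,\Pi)\,\mu(dx)$.
- *Harris's inequality.* If the event $A$ is preserved by adding points and $B$ by deleting points, then $\Pr(A\cap B)\le\Pr(A)\Pr(B)$.

## 4 Equilibria of the Unending Auction

**Proposition 1 (No Repeated Bids).** *Let $\delta\in(0,1)$. With standing or free bids, there is no equilibrium in which a bidder of value $v$ bids $g(v)$ in every round, with $g$ strictly increasing.*

This applies to the function in Theorem 3 of Ban (2025). A bidder gains either by shading her first bid or by raising her bid after many losses.

**Theorem 1 (Existence).** *With standing bids, an equilibrium exists for every $\delta\in(0,1)$.*

Some welfare loss is unavoidable, since bidders are removed while they queue. It is nearly linear in $\delta$.

**Proposition 2 (The Planner's Loss).** *If each item goes to the highest value in the pool, then $L\lesssim\delta\ell$.*

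The next lemma is the usual second-class-particle coupling from interacting particle systems. It holds for arbitrary plans.

**Lemma 1 (One More Bidder).** *Adding one bidder enlarges the pool of each round by at most one member, and removes none. For any $y\ge0$ and any interval of rounds, it changes the number of winners with value above $y$ by at most one.*

For $y\in[p^*,1]$, define
$$z(y)=\nu((p^*,y]),\qquad R(y)=\int_y^1(1-q)\,d\nu,\qquad H(y)=\int_0^y(1-q)\,U\,d\nu .$$
Values above $y$ arrive at rate $1-z(y)$ and are removed at rate $R(y)$. Hence
$$r(y):=\Pr(V_0\le y)=z(y)+R(y).$$
The quantity $H(y)$ counts removals of values below $y$, weighted by utility. Write $R^*=R(p^*)$.

**Lemma 2 (Accounting).** *In any equilibrium, with standing or free bids, $P_0\le V_0<1$ almost surely. Moreover:*

*(a) $\int_0^{p^*}q\,d\nu=R^*-\pi$, and $\alpha\le\max\{U(p^*),\int_{p^*}^1(1-q)\,dv\}\le R^*/\kappa$.*

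*(b) $H(y)\le r(y)\,(y-U(y))-\mathbb E[P_0;V_0\le y]$. In particular, $\mathbb EP_0\le1-U(1)$.*

*(c) If $U(y_0)\ge\delta^2$ and $H\le hU$ on $[y_0,1]$, then $R(y_0)\lesssim\ell h$.*

*(d) $R^*\gtrsim\sqrt\delta$.*

## 5 Convergence to the Posted Price

We compare everything with $M_k$, the lowest of $k$ consecutive prices. A deviating bidder can nearly obtain this price without observing any prices. Bidders near the threshold cannot, as a group, do better than it. So they gain little by waiting long.

### 5.1 Searching for the Price

Let $G_k(v)=\mathbb E(v-M_k)_+$. For a nondecreasing plan $b$, let $\Gamma_b$ be the closure of $\{0,b_0,b_1,\dots\}$, and let $\Delta_b=\delta+1-q(b)$.

**Lemma 3 (Refining a Plan).** *Fix an equilibrium, with standing or free bids. Let $b$ be a nondecreasing plan, $k\ge1$ and $\eta\in(0,\frac14]$. There is a nondecreasing plan $b'$ with $1-q(b')\lesssim k\ell\Delta_b/\eta$ whose winning bid $b'_{\tau'}$ is stochastically dominated both by $b_\tau$ and by $M_k+\eta\operatorname{dist}(M_k,\Gamma_b)+\varepsilon$. Consequently, for every $v$,*
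$$G_k(v)-U(v)\le\frac{Ck\ell\Delta_b}{\eta}\,G_k(v)+\eta\,\mathbb E[\operatorname{dist}(M_k,\Gamma_b);M_k<v]+\varepsilon. \tag{2}$$

The plan $(x,1,1,\dots)$ wins by its second round, so it has $\Delta_b\le2\delta$. Thus, for every $x\in[0,1]$,
$$G_k(v)-U(v)\le\frac{C\delta k\ell}{\eta}\,G_k(v)+\eta\,\mathbb E[|M_k-x|;M_k<v]+\varepsilon. \tag{3}$$
Take $x=v$ and $\eta=\sqrt{\delta k\ell}$. For a small constant $c_0$, and whenever $\delta k\ell\le c_0$, this gives
$$G_k(v)-U(v)\le C\sqrt{\delta k\ell}\;U(v)+2\varepsilon,\qquad G_k(v)\le2U(v)+2\varepsilon. \tag{4}$$

These deviations reduce prices and welfare to the single quantity $\alpha$.

**Lemma 4 (From Utilities to Welfare).** *In any equilibrium, with standing or free bids, $\mathbb E|M_k-p^*|\le5\alpha+4\varepsilon$ whenever $\delta k\ell\le c_0$. Also, $L\lesssim\sqrt{\delta\ell\,(\alpha+\delta\ell)}$.*

### 5.2 What Marginal Winners Pay

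Bidders with values above $y$ arrive too slowly to take every item. They cannot by themselves hold the price above any level for much longer than $z(y)^{-2}$ rounds. Lower values must therefore win their share of every long expensive stretch.

**Lemma 5 (Long Runs Are Shared).** *Fix a standing-bid equilibrium. Let $z(y)\ge\delta$ and $k=\lceil16\ell/z(y)^2\rceil$. For small $\delta$ and every $p\in[0,1]$,*
$$\Pr(P_0>p,\ V_0\le y)\ \ge\ r(y)\Pr(M_k>p)-\varepsilon .$$

Integrate over $p$, and apply Lemma 2(b) together with $y-\mathbb EM_k\le G_k(y)$. This yields
$$H(y)\le r(y)\,\big(G_k(y)-U(y)\big)+\varepsilon. \tag{5}$$
Both main theorems rest on (5). For the upper bound, (4) makes the right side small, so few high-value bidders are removed.

**Theorem 2 (An Emergent Posted Price).** *With standing bids, every equilibrium satisfies*
$$\alpha\lesssim\sqrt\delta\,\ell^2,\qquad\mathbb E|P_0-p^*|\lesssim\sqrt\delta\,\ell^2,\qquad L\lesssim\delta^{3/4}\ell^{3/2}.$$
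*If $f$ is bounded on $[0,p^*]$, then also $\alpha\ge U(p^*)\gtrsim\sqrt\delta$.*

### 5.3 Delay Is Unavoidable

For the lower bound we read (5) in the other direction. Random arrivals force marginal bidders to queue, so the left side is not too small. Hence no cheap way of obtaining $M_k$ can exist.

But if the top bidders won quickly, prices would cluster around the few bids they use. Any bidder could then search those bids cheaply.

**Lemma 6 (Prices Cluster at the Top Bids).** *In a standing-bid equilibrium, let $b$ be optimal for a value $v\ge1-\delta$. Then $\mathbb E\operatorname{dist}(P_0,\Gamma_b)\lesssim\ell\Delta_b$.*

**Theorem 3 (Everyone Waits).** *Let bids be standing, let $f$ be bounded on $[0,p^*]$, and put $z_\delta=z(p^*+\sqrt\delta)$. In every equilibrium, for almost every $v$,*
$$1-q(v)+\delta\ \gtrsim\ z_\delta^3\,\delta^{3/4}\ell^{-3}.$$
*Consequently, $L+\delta\gtrsim z_\delta^3\,\delta^{3/4}\ell^{-3}$.*

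Take $\lambda=2$. Let $\nu$ have density $2$ on $[0,\frac12]$, and let
$$\nu\big((\tfrac12,\tfrac12+x]\big)=x+\frac1{2\log_2(1/x)},\qquad0<x\le\tfrac12. \tag{6}$$
This distribution does not depend on $\delta$. It has $\kappa=1$, $p^*=\frac12$ and $z_\delta\gtrsim1/\ell$.

**Corollary 1 (The Exponent Is $3/4$).** *For the distribution (6) and standing bids, every equilibrium has*
$$\delta^{3/4}\ell^{-6}\lesssim L\lesssim\delta^{3/4}\ell^{3/2}.$$
*Bidders of almost every value lose $\gtrsim\delta^{-1/4}\ell^{-6}$ rounds in expectation.*

### 5.4 When Bids May Be Lowered

The proof of Lemma 5 needs standing bids. For bounded densities, a concentration inequality can replace it.

**Theorem 4 (Free Bids).** *Let bids be free and let $f$ be bounded. Every equilibrium satisfies*
$$\alpha\lesssim\sqrt\delta\,\ell^5,\qquad\mathbb E|P_0-p^*|\lesssim\sqrt\delta\,\ell^5,\qquad L\lesssim\delta^{3/4}\ell^3.$$
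*The same holds if bids must be multiples of a tick $1/m\le\varepsilon$, where $m\in\mathbb N$. In that case an equilibrium exists.*

## 6 Discussion

### 6.1 Why Three Quarters?

Here is an informal account. Over a lifetime of $1/\delta$ rounds, demand fluctuates by a fraction $\sqrt\delta$, and the price can move by as much. A bidder who climbs this range in steps of size $s$ overpays by about $s$, and is removed with probability about $\delta\cdot\sqrt\delta/s$. She balances the two at $s=\delta^{3/4}$. The overpayment is only a transfer, but the removal destroys surplus.

### 6.2 Is Uncertainty Good for Bidders?

Ban argued that uncertainty helps low-value bidders and some high-value ones. This conclusion survives with standing bids, small $\delta$, and $f$ bounded on $[0,p^*]$. Every positive value has positive utility, since the pool is sometimes empty. By Theorem 2, $U(p^*)\ge c\sqrt\delta$. So in every equilibrium, all values in $(0,p^*+c\sqrt\delta)$ do strictly better than under the posted price.

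### 6.3 What Remains Open

Theorem 3 is vacuous for bounded densities. For the uniform distribution we prove $L=\tilde O(\delta^{3/4})$, and we only conjecture that this is tight. With free bids, we have proved neither existence without a tick nor the lower bound for equilibria in which bids sometimes fall.

# Appendix

## A Proof of Proposition 1

Suppose such an equilibrium exists. Then the highest value always wins. Define $v_\xi$ by $\lambda(F(v_\xi)-F(v))=\xi$. Choose $v\in(0,1)$ at which repeating $g(v)$ is optimal and $\xi\mapsto g(v_\xi)$ has a finite derivative $g'$ at $0$. Almost every $v$ qualifies. A zero bid wins when the pool is empty, so $U(v)>0$ and $g(v)<v$.

Here $\tau=\min\{j\ge0:V_j<v\}$. Let $q_0$ be the value of $\mathbb E\beta^\tau$ when no rival above $v$ is carried over into round $0$. Put $K=(v-g(v))(1-\beta q_0)>0$.

*Shading the first bid.* Bid $g(v_{-\xi})$ once, and $g(v)$ thereafter. This saves $g(v)-g(v_{-\xi})$ when $V_0<v_{-\xi}$. It costs $K$ when $v_{-\xi}<V_0<v$, an event of probability $\int_{v_{-\xi}}^vq\,d\nu\le\xi\,\mathbb E\beta^\tau$. Optimality gives $g'\Pr(\tau=0)\le K\,\mathbb E\beta^\tau$.

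By stationarity, $\Pr(\tau=j)\le\Pr(V_j<v)=\Pr(\tau=0)$, and the inequality is strict for large $j$. Thus $\mathbb E\beta^\tau<\Pr(\tau=0)/\delta$, and so $g'<K/\delta$.

*Raising late bids.* Bid $g(v)$ before round $n$ and $g(v_\xi)$ from then on. Let $\tau_\xi$ be the winning round. If $\tau_\xi=j$ and $V_j>v$, the original plan would have lost round $j$. Its conditional success probability would then be at most $\beta^{j+1}q_0$. The gain is therefore at least
$$K\sum_{j\ge n}\beta^j\Pr(\tau_\xi=j,V_j>v)-\big(g(v_\xi)-g(v)\big)\,\mathbb E[\beta^{\tau_\xi};\tau_\xi\ge n].$$
Apply Mecke's formula to a rival with value in $(v,v_\xi)$ who arrives in one of the rounds $0,\dots,j$ and wins round $j$. It gives
$$\Pr(\tau_\xi=j,V_j>v)\ge\xi\,\frac{1-\beta^{j+1}}{\delta}\,\Pr(V_0,\dots,V_{j-1}>v_\xi,\ V_j<v).$$
As $\xi\downarrow0$, the last probability tends to $\Pr(\tau=j)$, and $\tau_\xi\to\tau$. Divide the gain by $\xi$ and apply Fatou's lemma:
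$$0\ge\big(K(1-\beta^{n+1})/\delta-g'\big)\,\mathbb E[\beta^\tau;\tau\ge n].$$
The expectation is positive for every $n$. Hence $g'\ge K/\delta$, a contradiction. ∎

## B Proof of Theorem 1

We use distributional strategies (Milgrom and Weber, 1985). Capping all bids at $v$ never lowers utility. So we work on the compact metrizable space $\mathcal X$ of pairs $(v,b)$ with $b$ nondecreasing and bounded by $v$. The set $\Sigma$ of profiles on $\mathcal X$ is convex and weakly compact.

*Perturbed games.* In game $n$, bidders are ranked by bid plus tag$/n$, and pay their bids. Let $u_n(x,\sigma)$ be the utility of $x\in\mathcal X$ against $\sigma$.

This function is jointly continuous. Indeed, along a convergent sequence of profiles, use common arrivals, lifetimes and tags, and couple the plans to converge almost surely. The outcome for an inserted bidder depends on finitely many comparisons between two vacant rounds. In the limit these are almost surely strict, so bounded convergence applies.

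The Kakutani–Fan–Glicksberg theorem now gives $\sigma_n\in\Sigma$ that maximizes $\sigma'\mapsto\int u_n(\cdot,\sigma_n)\,d\sigma'$. Pass to a subsequence with $\sigma_n\to\sigma$.

*The limit has no atoms.* Suppose $\sigma(b_j=p)>0$. Since $F$ is atomless, $\sigma(b_j=p,\ v>p+2\gamma)>0$ for some $\gamma>0$. For $\eta<\gamma/4$, let
$$A=\{|b_j-p|<\eta,\ v>p+2\gamma\}.$$
This set is open, so $\liminf\sigma_n(A)$ is bounded below independently of $\eta$.

Consider the event that exactly $j+2$ bidders arrive in round $0$, all in $A$ and with lifetimes covering round $j$, and that no other lifetime meets the rounds $0,\dots,j$. On this event, one of them loses round $j$ to another. By Mecke's formula, for large $n$,
$$\int_A\Pr(\tau>j,\ |P_j-p|<\eta)\,d\sigma_n\ge a,$$
where $a>0$ does not depend on $\eta$ or $n$.

Let the bidders in $A$ switch to $\min(b+3\eta,v)$, and take $n>1/\eta$. They win no later than before, and on the event just displayed they win by round $j$. The sequence $\beta^i(v-b_i)$ is nonincreasing, and it drops by at least $\delta\beta^j\gamma$ after $i=j$. The total gain is thus at least $a\delta\beta^j\gamma-3\eta$. This is positive for small $\eta$, contradicting the choice of $\sigma_n$.

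*Conclusion.* Under $\sigma$, ties have probability zero, including ties with any fixed plan. The same coupling shows that $u_n(x_n,\sigma_n)\to u(x,\sigma)$ whenever $x_n\to x$. The convergence is therefore uniform, and its limit is continuous. So $\sigma$ maximizes $\int u(\cdot,\sigma)\,d\sigma'$ over $\Sigma$. Comparison with a measurable selection of best responses shows that $\sigma$ is an equilibrium. ∎

## C Proof of Proposition 2

Identity (1) holds for this allocation too, and can be written as
$$L=\int_{p^*}^1R(p)\,dp+\int_0^{p^*}\Pr(V_0\le p)\,dp.$$
Fix $p\neq p^*$, and let $z\ge\kappa|p-p^*|$ be the $\nu$-mass between $p$ and $p^*$. Let $N$ be the number of values above $p$ just before a sale. This is a stationary Markov chain, whose drift at $n$ is
$$\nu((p,1])-\mathbf 1_{n>0}-\delta(n-1)_+ .$$
Since $N$ is dominated by a Poisson variable of mean $\lambda/\delta$, its increment has second moment $O(1)$.

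If $p>p^*$, the drift is at most $-z$ for $n>0$. Stationarity of $N^2$ gives $2z\,\mathbb EN\lesssim1$. Hence $R(p)\le\delta\,\mathbb EN\lesssim\delta/z$.

If $p<p^*$, use $\psi(n)=(z/\delta-n)_+^2$, which satisfies $\psi(n+d)\le\psi(n)+\psi'(n)d+d^2$. The drift is nonnegative for $n\le z/\delta$, and is at least $1$ at $n=0$. Stationarity gives $(2z/\delta)\Pr(N=0)\lesssim1$. Hence $\Pr(V_0\le p)\lesssim\delta/z$.

Therefore $L\lesssim\int_0^1\min\{1,\delta/|p-p^*|\}\,dp\lesssim\delta\ell$. ∎

## D Proof of Lemma 1

Suppose the larger pool is the smaller one plus one extra bidder. If she does not win, both pools have the same winner. If she wins, the winner of the smaller pool, if there is one, becomes the extra bidder. Arrivals and removals preserve the inclusion. This proves the first claim by induction.

Within an interval of rounds, the winners therefore differ along a chain: $d_0$ wins in place of $d_1$, then $d_1$ in place of $d_2$, and so on. The difference in counts telescopes, which proves the second claim. ∎

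## E Proof of Lemma 2

Capping a plan at $v$ keeps every win at a bid of at most $v$. It replaces every other win by a nonnegative payoff. So in equilibrium nobody wins above her value, and $P_0\le V_0<1$.

(a) The identity follows from $\int q\,d\nu=1-\pi$. The bounds follow from $U(v)=\int_0^vq$ and $d\nu\ge\kappa\,dv$.

(b) A bidder of value $v$ pays $vq-U=q(v-U)-(1-q)U$ in expectation. By Mecke's formula,
$$\mathbb E[P_0;V_0\le y]=\int_0^yq\,(v-U)\,d\nu-H(y).$$
The function $v-U(v)$ is nonnegative and nondecreasing, and $\int_0^yq\,d\nu\le r(y)$. This gives the inequality. Take $y=1$ for the last claim.

(c) Split $[y_0,1]$ into $O(\ell)$ intervals $[y,y']$ with $U(y')\le2U(y)$. Each contributes at most $H(y')/U(y)\le2h$ to $R(y_0)$.

(d) Just after a sale, the expected number of values above $p^*$ in the pool is $R^*/\delta$. In $n=\lfloor1/\delta\rfloor$ rounds, a Poisson number $A$ of such bidders arrives, with mean $n$. At most $n$ of them win, and the others are removed or remain. Thus
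$$\sqrt n\lesssim\mathbb E(A-n)_+\le nR^*+R^*/\delta\le2R^*/\delta.\qquad∎$$

## F Proof of Lemma 3

*The plan.* Put $b_{-1}=0$. The plan $b'$ has one stage for each $j\ge0$. In stage $j$, let $d(x)=\operatorname{dist}(x,\{b_{j-1},b_j\})$, and define
$$x_0=b_{j-1},\qquad x_{i+1}=\min\{b_j,\ x_i+\eta\,d(x_i)+\varepsilon\}.$$
Bid each of the *rungs* $x_1,x_2,\dots$ for $k$ rounds, ending with the first rung equal to $b_j$.

Each full step multiplies $d+\varepsilon/\eta$ by $1+\eta$ in the lower half of the interval, and by $1-\eta$ in the upper half. So every stage lasts between $1$ and $n$ rounds, for some $n\lesssim k\ell/\eta$.

*Comparison with $b$.* Let $J$ be the stage in which $b'$ wins. For $0\le i\le j$, the bid of $b'$ made $i$ rounds before the last round of stage $j$ is at least $b_{j-i}$. Align that last round with round $j$ of the plan $b$. Stationarity then gives $\Pr(J>j)\le\Pr(\tau>j)$.

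Since $b'_{\tau'}\le b_J$, the winning bid of $b'$ is dominated by $b_\tau$. Since $\tau'\le n(J+1)$,
$$1-q(b')\le n\,\mathbb E[1-\beta^{\tau+1}]\le n\Delta_b .$$

*Comparison with $M_k$.* Let $\hat g(x)$ be the least rung strictly above $x$, or $\sup_jb_j$ if there is none. The map $x\mapsto x+\eta\,d(x)$ is increasing, so
$$\hat g(x)\le x+\eta\operatorname{dist}(x,\Gamma_b)+\varepsilon.$$
Let $p<\sup_jb_j$, and let $g$ be the largest rung not exceeding $p$. To win above $p$, the bidder must lose $k$ consecutive rounds at $g$. Hence
$$\Pr(b'_{\tau'}>p)\le\Pr(M_k\ge g)\le\Pr(\hat g(M_k)>p).$$
If there is no such rung, the last probability is $1$. If $p\ge\sup_jb_j$, the first is $0$. This proves the second domination.

*Utility.* The plan $\min(b',v)$ earns $\mathbb E[\beta^{\tau'}(v-b'_{\tau'})_+]$. Both factors are nonincreasing functions of $\tau'$, so they are nonnegatively correlated. Thus
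$$U(v)\ge q(b')\,\mathbb E(v-b'_{\tau'})_+\ge q(b')\Big(G_k(v)-\eta\,\mathbb E[\operatorname{dist}(M_k,\Gamma_b);M_k<v]-\varepsilon\Big).$$
This implies (2). ∎

## G Proof of Lemma 4

By Lemma 2(b), $\mathbb EM_k\le\mathbb EP_0\le p^*+\alpha$. By (4), $G_k(p^*)\le2\alpha+2\varepsilon$. The first claim follows, since
$$\mathbb E|M_k-p^*|=\mathbb EM_k-p^*+2G_k(p^*).$$

Next apply (3) with $k=1$ and $x=p^*$. For every $v$,
$$U(v)\ge\mathbb E(v-P_0)_+-C(\delta\ell/\eta+\eta\alpha).$$
Welfare is revenue plus utility, so $\mathbb EV_0=\mathbb EP_0+\int U\,d\nu$. Also, for every $p$,
$$p+\int(v-p)_+\,d\nu\ \ge\ p+\int_{p^*}^1(v-p)\,d\nu\ =\ \int_{p^*}^1v\,d\nu .$$
Hence $L\lesssim\delta\ell/\eta+\eta\alpha$. Take $\eta=\frac14\sqrt{\delta\ell/(\alpha+\delta\ell)}$. ∎

## H Proof of Lemma 5

Write $z=z(y)$ and $r=r(y)$. Call a bidder *high* if her value exceeds $y$. High bidders arrive at rate $1-z$ and win at rate $1-r$.

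A *run* is a maximal interval of rounds with $P_t>p$. Runs are finite, because vacant rounds recur. Let
$$E_t=\{P_{t-k},\dots,P_{t-1}>p\},\qquad h=\Pr(E_t)=\Pr(M_k>p).$$
A bidder's *crossing round* $c$ is the first round in which her plan prescribes a bid above $p$, whether or not she is still present. If she wins in a run, then $c$ lies in that run. This is because her standing bid keeps the price above $p$ from round $c$ until she wins.

*Counting within a run.* Let $A_s$ be the number of high bidders whose crossing round lies in $[s,s+k)$. It is Poisson, with mean at most $(1-z)k$. Call a high bidder *late* if she wins in round $c$ or later, and $E_c$ holds.

Take a run that starts at $s$ and has length $n\ge k$. Each of its high winners is late or is counted in $A_s$. So the number of its other winners is at least
$$(n-k+1)-(A_s-k+1)_+-\#\{\text{late winners in the run}\}.$$
The run accounts for exactly $n-k+1$ of the events $E_t$, and shorter runs account for none. Let $\rho$ be the rate of late winners. The ergodic theorem gives
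$$\Pr(P_0>p,V_0\le y)\ge h-\mathbb E(A_0-k+1)_+-\rho. \tag{7}$$

*Late winners.* A late winner does not affect prices before round $c$. So $E_c$ also holds in the auction without her.

Fix all of her own marks, which determine $c$. By Lemma 1, $E_c$ is preserved by adding rivals, and the event that she wins at some time is preserved by deleting rivals. By Harris's inequality, the probability that both occur is at most $h$ times her probability of winning. Integrating with Mecke's formula gives $\rho\le(1-r)h$.

*The error term.* Use $x_+\le e^{zx}/z$ and $(1-z)e^z\le1-z^2/2$:
$$\mathbb E(A_0-k+1)_+\le\frac ez\exp\big(k[(1-z)e^z-1]\big)\le\frac ez\,e^{-kz^2/2}\le e\,\delta^7\le\varepsilon .$$
Substitute both bounds in (7). ∎

## I Proof of Theorem 2

For $p>p^*$, we have $\Pr(P_0<p)\ge\Pr(V_0<p)\ge\kappa(p-p^*)$. Bidding $(y+p^*)/2$ therefore shows that $U(y)\ge\kappa(y-p^*)^2/4$ for $y\ge p^*$.

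Let $z_0=C_0\sqrt\delta\,\ell^2$, with $C_0\ge1$ chosen below. Define
$$y_1=\min\{y\ge p^*:z(y)\ge z_0,\ U(y)\ge\delta^2\},\qquad y_2=\min\{y\ge y_1:R(y)\le z(y)\}.$$
Both exist for small $\delta$, and $y_1-p^*\lesssim z_0$.

Let $y\ge y_2$, so that $r(y)\le2z(y)$. With $k=\lceil16\ell/z(y)^2\rceil$, we have $\delta k\ell\le17\ell^{-2}\le c_0$. Combining (5) with (4), and using $U(y)\ge\delta^2$,
$$H(y)\le2z(y)\big(C\sqrt{\delta k\ell}\;U(y)+2\varepsilon\big)+\varepsilon\lesssim\sqrt\delta\,\ell\;U(y).$$
Lemma 2(c) gives $R(y_2)\le C_1\sqrt\delta\,\ell^2$, where $C_1$ does not depend on $C_0$.

Choose $C_0>C_1$. Then $R(y_2)<z_0\le z(y_2)$. By continuity and the minimality of $y_2$, this forces $y_2=y_1$. So $R(y_1)\le z_0$, and
$$\int_{p^*}^1(1-q)\,dv\le(y_1-p^*)+z_0/\kappa\lesssim z_0 .$$

It remains to bound $U(p^*)$, and we may assume $U(p^*)\ge\delta^2$. Then $z(y_1)=z_0$, so $R^*\le z(y_1)+R(y_1)\le2z_0$. Hence $U(p^*)\le2z_0/\kappa$.

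Lemma 2(a) now gives $\alpha\lesssim\sqrt\delta\,\ell^2$. Lemma 4 gives the bounds on prices and welfare.

Finally, by (1), $\pi\le L/p^*=o(\sqrt\delta)$. If $f$ is bounded on $[0,p^*]$, then Lemma 2(a) and (d) give
$$U(p^*)=\int_0^{p^*}q\,dv\gtrsim R^*-\pi\gtrsim\sqrt\delta.\qquad∎$$

## J Proof of Lemma 6

Write $B=b_\tau$, $\Delta=\Delta_b$ and $D=\mathbb E\operatorname{dist}(P_0,\Gamma_b)$. Let $b'$ be given by Lemma 3 with $k=1$ and $\eta=\frac14$, and let $B'$ be its winning bid. Every plan satisfies
$$1-\mathbb Eb_\tau-(1-q(b))\le u(1,b)\le1-\mathbb Eb_\tau .$$

By Lemma 2(b), $u(1,b)\le U(1)\le1-\mathbb EP_0$. Also, $u(1,b)\ge U(v)\ge U(1)-\delta\ge u(1,b')-\delta$. These two facts give
$$\mathbb EP_0-\mathbb EB\le\Delta,\qquad\mathbb EB-\mathbb EB'\lesssim\ell\Delta. \tag{8}$$

Let $S$, $S'$, $T$ and $\hat T$ be the tail functions $p\mapsto\Pr(\,\cdot>p)$ of $B$, $B'$, $P_0$ and $P_0+\frac14\operatorname{dist}(P_0,\Gamma_b)+\varepsilon$. Lemma 3 says that $S'\le\min(S,\hat T)$. Since $T\le\hat T$,
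$$(S-T)_+\le(S-S')+(\hat T-T).$$
Integrate over $p\ge0$ and use (8):
$$\int|S-T|=2\int(S-T)_++\mathbb EP_0-\mathbb EB\le C\ell\Delta+\tfrac12D. \tag{9}$$

Let $x<x'$ be consecutive points of $\Gamma_b$. Since $S$ is constant on $(x,x')$,
$$\int_x^{x'}|S-T|\ge\int_0^{(x'-x)/2}\big(T(x+s)-T(x'-s)\big)\,ds=\mathbb E[\operatorname{dist}(P_0,\Gamma_b);x<P_0<x'].$$
Above $\max\Gamma_b$ we have $S=0$, and the integral there equals $\mathbb E(P_0-\max\Gamma_b)_+$. Summing gives $\int|S-T|\ge D$. With (9), this yields $D\le2C\ell\Delta$. ∎

## K Proof of Theorem 3

Put $y=p^*+\sqrt\delta$ and $z=z_\delta$. The claim is trivial if $z<\delta^{1/4}$, so assume otherwise. Then $k=\lceil16\ell/z^2\rceil$ satisfies $\delta k\ell\le c_0$.

The function $1-q$ is nonincreasing, and $\nu((p^*,1])=1$. So $\int_{p^*}^y(1-q)\,d\nu\ge zR^*$. By Theorem 2 and Lemma 2(d),
$$H(y)\ge U(p^*)\,zR^*\gtrsim z\delta .$$
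Since $r(y)\le1$, inequality (5) gives
$$G_k(y)-U(y)\gtrsim z\delta. \tag{10}$$

Let $b$ be optimal for a value $v\ge1-\delta$. The minimum $M_k$ is one of $k$ prices, so Lemma 6 gives
$$\mathbb E\operatorname{dist}(M_k,\Gamma_b)\le k\,\mathbb E\operatorname{dist}(P_0,\Gamma_b)\lesssim k\ell\Delta_b .$$
By (4) and Theorem 2, $G_k(y)\lesssim\sqrt\delta\,\ell^2$. Now apply (2) to the value $y$ and the plan $b$, with $\eta=\delta^{1/4}\ell$:
$$G_k(y)-U(y)\lesssim k\ell\Delta_b\Big(\frac{\sqrt\delta\,\ell^2}{\eta}+\eta\Big)\lesssim\frac{\delta^{1/4}\ell^3}{z^2}\,\Delta_b .$$
Comparison with (10) gives $\Delta_b\gtrsim z^3\delta^{3/4}\ell^{-3}$.

This is the first claim for almost every $v\ge1-\delta$. It extends to lower values because $q$ is nondecreasing. The bound on $L$ follows from the first term of (1). ∎

## L Proof of Theorem 4

*Concentration.* Fix $y\ge p^*$ and $k\le1/\delta$. Let $N=\#\{1\le t\le k:V_t\le y\}$, which has mean $kr(y)$. We claim that
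$$\Pr\big(|N-kr(y)|>C\ell/\sqrt\delta\big)\le\varepsilon. \tag{11}$$

Delete all bidders who arrive before round $-n$, where $n=\lceil12\ell/\delta\rceil$. By Lemma 1, the new pool is contained in the old one. At round $-n$ their difference has expected size at most $\lambda/\delta$. A sale never increases that size, and each member of the difference is removed with probability $\delta$ per round. So the pools agree from round $1$ on, except with probability $\lambda\delta^{11}$.

In the truncated auction, the count $N'$ is a function of $A$ independent, identically distributed marks. Here $A$ is Poisson with mean $O(\ell/\delta)$. By Lemma 1, replacing one mark changes $N'$ by at most $2$, and $\phi(A)=\mathbb E[N'\mid A]$ is $1$-Lipschitz. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(|N'-\phi(A)|>x\mid A)\le2e^{-x^2/(2A)}.$$
With the Poisson tail bound for $A$, this puts $N$ within $O(\ell/\sqrt\delta)$ of a constant, except with probability $O(\delta^{11})$. Since $0\le N\le1/\delta$, the same holds around its mean. This proves (11).

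We have $k\,\mathbb E[P_0;V_0\le y]\ge\mathbb E[M_kN]$, and
$$\mathbb E[M_kN]=kr(y)\,\mathbb EM_k+\mathbb E[(M_k-p^*)(N-kr(y))].$$
So (11) and Lemma 2(b) give a substitute for (5):
$$H(y)\le r(y)\big(G_k(y)-U(y)\big)+\frac{C\ell}{k\sqrt\delta}\,\mathbb E|M_k-p^*|+\varepsilon. \tag{12}$$

*Bounding $R^*$.* By Lemma 2, $\alpha\lesssim R^*$ and $R^*\gtrsim\sqrt\delta$. Lemma 4 and (1) then give $\pi\lesssim\sqrt{\delta\ell R^*}=o(R^*)$. Since $f$ is bounded, Lemma 2(a) gives $U(p^*)\gtrsim R^*$.

For $y\ge p^*$, put $s=y-p^*+R^*$. The bounds $U(y)\ge U(p^*)$ and $|U(y)-(y-p^*)|\le\alpha$ show that $s\lesssim U(y)\lesssim s$. Also, $r(y)\lesssim s$.

Let $\theta=c/\ell$, for a small constant $c$, and let $k=\lfloor\theta^2R^*/(\delta\ell s)\rfloor$. For small $\delta$ we have $k\ge1$ and $\delta k\ell\le\theta^2\le c_0$. By Lemma 4 and (4), $\mathbb E|M_k-p^*|\lesssim R^*$ and $G_k(y)\lesssim s$.

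Inequality (3), with $x=p^*$ and $\eta=\theta$, now gives $G_k(y)-U(y)\lesssim\theta R^*$. Substituting in (12),
$$H(y)\lesssim U(y)\big(\theta R^*+\sqrt\delta\,\ell^2/\theta^2\big).$$
By Lemma 2(c),
$$R^*\le C_2\,\ell\,\big(\theta R^*+\sqrt\delta\,\ell^2/\theta^2\big),$$
where $C_2$ does not depend on $c$. Taking $c=1/(2C_2)$ yields $R^*\lesssim\sqrt\delta\,\ell^5$. The three bounds follow from Lemmas 2(a) and 4.

*Ticks.* In Lemma 2, cap bids at the largest multiple of the tick not exceeding $v$. Every other deviation used above is nondecreasing and bounded by $v$. Rounding it up to the tick makes it win no later, and costs at most $\varepsilon$. So the proof goes through with $2\varepsilon$ in place of $\varepsilon$.

For existence, note that the plan space is compact and each bid is a locally constant function of the plan. Utility is therefore jointly continuous without any perturbation, and the fixed-point step of Appendix B gives an equilibrium directly. ∎
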